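# Front-Loading the Score in Robust Conformal Prediction:

Claude

*Autonomous unpublished manuscript*

# Matching Bounds on Set Size versus Sample Rate

## Abstract

Front-loaded robust conformal prediction spends many noisy forward passes on each calibration point and one on each test point. The calibration passes only select a threshold for a fixed score. We determine how much more can be gained by learning the score, and how many noise draws this takes. Consider Gaussian smoothing at level $\sigma$, an $\ell_2$ radius $r$, and a frozen $K$-class hard-label classifier. A learner sees its predictions on $m$ independent noise draws at each of $n\ge(2K)^5$ labeled points. The learned score is then calibrated with an unlimited budget and a coverage slack $\eta$. We prove that the best worst-case ratio between its set size and that of the optimal score is of order

$$\min\Big\{K,\;1+\frac{1}{u\,m\min\{m,\ln n\}}\Big\},\qquad u=\Phi\big(\Phi^{-1}(\eta)-r/\sigma\big).$$

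The upper and lower bounds hold at slacks $\eta+\zeta$ and $\eta-\zeta$, with constants depending only on $\zeta\in(0,\eta)$. With enough classes, learning from one draw per point can therefore lose a factor $\exp((1+o(1))r^2/2\sigma^2)$ as $r/\sigma$ grows, however many labels are available. The lower bound covers every learner in this model and persists under exact verification. An explicit loss built from order statistics attains the upper bound, and inference still takes one forward pass.

## 1. Introduction

Conformal prediction (CP, Vovk et al. (2005)) turns a model's output into a set that contains the true label with probability $1-\alpha$. It has two ingredients: a score that ranks candidate labels, and a threshold calibrated on holdout data. The threshold is responsible for validity, while the score decides how small the sets can be.

Robust CP (RCP, Gendler et al. (2022)) asks for the same coverage when the test input is adversarially perturbed. Randomized smoothing provides this for black-box models, traditionally at the price of many forward passes per prediction. RCP1 (Zargarbashi et al., 2025) needs only one noisy pass per point, but it applies the certificate to the average error, which is conservative. FLoR$^{(1)}$ (Zargarbashi et al., 2026a) keeps single-pass inference and samples heavily during calibration. It certifies each calibration point separately, and asymptotically finds the best certified threshold for the given score.

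This leaves the score. Without an adversary, the posterior probability of the label is optimal (Sadinle et al., 2019), and noise-augmented training estimates the posterior given a noisy input. With an adversary, it also matters how errors are distributed over points. An error that is rare at every point can be amplified at every point. An equally frequent error confined to a few points can be charged to the budget $\alpha$. One draw per point cannot tell the two apart. We therefore ask *how far a better score can improve front-loaded RCP, and what sample rate is needed to find that score.*

We answer both questions for scores learned on top of a frozen hard-label classifier. Let $u$ be the error probability that an attack can amplify to the coverage slack $\eta$. For fixed $\eta$, it decays as $\exp(-(1+o(1))r^2/2\sigma^2)$. A sample of $n$ points with $m$ draws each turns out to have *resolution*

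$$\Delta=m\min\{m,\ln n\}.$$

In § 3 we construct instances with order $1/(u\Delta)$ classes on which two labels suffice, yet every learner needs a constant fraction of all labels. In § 4 we give a loss that matches this ratio once $n\ge(2K)^5$, up to constants and an arbitrarily small change in the slack. In particular, more labels are a poor substitute for more draws. They enter only through $\ln n$, and beyond $n\approx e^m$ they stop helping (§ 5).

Huber & Strassen (1973) and Bungert et al. (2023) study optimal regions for related objectives when the distribution is known. Yan et al. (2024) train robust scores with several draws per point. We know of no earlier bounds relating the achievable set size to the sample rate used to learn the score. Our proofs adapt moment matching and polynomial approximation from distribution estimation (Tian et al., 2017; Vinayak et al., 2019; Wu & Yang, 2019).

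## 2. Background

**Single-pass robust sets.** An *instance* consists of a distribution of $(X,Y)$ on $\mathbb R^d\times[K]$, with $K\ge2$, and a frozen measurable model $h:\mathbb R^d\to\mathcal O$. The output space has $D<\infty$ elements, and the instance is *hard-label* if $\mathcal O=[K]$. We call a pair $(o,y)\in\mathcal O\times[K]$ a *cell*, and a set $A$ of cells a *region*. With $\epsilon\sim\mathcal N(0,I)$, a region defines the prediction set

$$\mathcal C_A(x)=\{y:(h(x+\sigma\epsilon),y)\in A\}.$$

Its miss probability at a point is $v_A(x,y)=\Pr_\epsilon[y\notin\mathcal C_A(x)]$. Its average size on clean inputs and its worst-case miscoverage are

$$\mu(A)=\mathbb E|\mathcal C_A(X)|,\qquad R^{\rm true}(A)=\mathbb E\sup_{\|\delta\|_2\le r}v_A(X+\delta,Y).$$

Note that $\mu$ is a measure on cells.

**Bounds from randomized smoothing.** Let $\rho=r/\sigma>0$, and let $\Phi$ be the standard normal CDF.

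**Theorem 2.1** (Cohen et al. (2019), rephrased). *Let $c(v)=\Phi(\Phi^{-1}(v)+\rho)$. Then $v_A(x+\delta,y)\le c(v_A(x,y))$ whenever $\|\delta\|_2\le r$.*

The function $c$ increases from $c(0)=0$ to $c(1)=1$. Its derivative $c'(v)=\exp(-\rho\Phi^{-1}(v)-\rho^2/2)$ decreases to $0$ as $v\to1$, so $c$ is concave.

**Front-loaded calibration.** The *certified miscoverage* of a region is $R(A)=\mathbb E\,c(v_A(X,Y))\ge R^{\rm true}(A)$. A score $s:\mathcal O\times[K]\to\mathbb R$ has level sets $A_t=\{s\ge t\}$. With an unlimited calibration budget, FLoR$^{(1)}$ selects the smallest level set with $R(A_t)\le\alpha$ (Zargarbashi et al., 2026a, Proposition 3.2). We compare its size with the best size over all scores:

$$S_s(\alpha)=\inf\{\mu(A_t):R(A_t)\le\alpha\},\qquad S^\star(\alpha)=\inf\{\mu(A):R(A)\le\alpha\}.$$

Since $\mu(A)\ge1-\mathbb E\,v_A\ge1-R(A)$, we have $S^\star(\alpha)\ge1-\alpha$.

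**Learning the score.** A *record* at sample rate $m$ is

$$\big(Y,\;h(X+\sigma\epsilon_1),\dots,h(X+\sigma\epsilon_m)\big),$$

with independent noise draws. A *learner* is any randomized map from $n$ independent records to a score. It may know every parameter except the instance. A score is *$(\Gamma,\eta)$-competitive* if

$$S_s(\alpha+\eta)\le\Gamma\,S^\star(\alpha)\qquad\text{for all }\alpha\in[0,1/2].$$

The slack $\eta$ concerns only the comparison of sizes. A score learned on one split can be calibrated on another at any level, with the usual coverage guarantee. Throughout, $\eta\in(0,1)$, $n\ge3$, and

$$u=c^{-1}(\eta),\qquad \Delta=m\min\{m,\ln n\}.$$

## 3. Low Sample Rates Force Large Sets

We identify labels with $\mathbb Z_K$ and call $o-y$ the *offset* of the cell $(o,y)$.

**The posterior can be far from optimal.** Take $K=100$ uniform classes, $r=2\sigma$, $\alpha=0.1$, and a nonzero offset $j$. Suppose that in each class $90.2\%$ of the points are *regular*. They are classified correctly, and noise pushes them across a flat boundary into class $y+j$ with probability $10^{-3}$. The remaining points are *decoys*: for each of the other $98$ nonzero offsets $i$, a fraction $0.1\%$ lies deep inside the decision region of class $y+i$.

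An attack flips a regular point with probability $c(10^{-3})\approx0.138$. Omitting offset $j$ thus causes miscoverage above $0.12$. However, $j$ is the least frequent offset on clean data, so the exact posterior ranks it last and FLoR$^{(1)}$ returns at least $99$ labels. The set $\{o,o-j\}$ has two labels and certified miscoverage of about $0.098$.

**Hiding the offset from $m$ draws.** In this example two draws per point reveal $j$, since only decoys err repeatedly. To defeat $m$ draws, we give the decoys a range of error probabilities. The next lemma replaces a coin of bias $u$ by a coin of bias $0$ and a small signed correction. Its proof is in § B.

**Lemma 3.1.** *Let $1\le q\le m$ be integers, $g=1/(11mq)$, $p_l=gl^2$, and $0<u\le g$. There are weights $w_0,\dots,w_q$ with*

$$\sum_{l=0}^qw_l=1,\qquad w_0\ge0,\qquad\sum_{l=1}^q|w_l|\le\frac{\pi^2u}{3g},$$

*such that every event $E$ about $m$ independent coin flips satisfies*

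$$\Big|\Pr\nolimits_u[E]-\sum_{l=0}^qw_l\Pr\nolimits_{p_l}[E]\Big|\le2^{-q-1}.$$

*Here the subscript is the bias of the coin. The difference is zero if $q=m$.*

With $q\approx\min\{m,\ln n\}$, decoys of mass $O(u\Delta)$ make a harmless offset look like the dangerous one. A constant decoy budget therefore pays for order $1/(u\Delta)$ indistinguishable offsets. This gives the lower bound.

**Proposition 3.2** (Lower bound for all learners). *Let $0<\zeta<\eta<1$ and $2\le K\le\zeta/(880\,u\Delta)$. There are $K-1$ hard-label instances on $\mathbb R$, each with $S^\star(\zeta/2)\le2$, that have the following property. For every learner, on one of these instances, with probability at least $3/4$ the learned score satisfies*

$$\mathbb E_t\,R^{\rm true}(A_t)\le\eta-\frac\zeta2\quad\Longrightarrow\quad\mathbb E_t\,\mu(A_t)\ge\Big(\frac\zeta\eta\Big)^2\frac{K-1}{1024}$$

*for every distribution of the threshold $t$.*

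The threshold may depend on the instance, and it is only asked to control the true miscoverage. Hence neither heavier calibration of the threshold nor a tighter certificate avoids the bound.

*Proof.* Put $M=K-1$ and $q=\min\{m,\lceil\log_2(8n)\rceil\}\le6\min\{m,\ln n\}$. Then $u/g\le66u\Delta<1$, so Lemma 3.1 applies. Write $w_l^\pm$ for the positive and negative parts of $w_l$, and $\kappa^\pm=\sum_{l\ge1}w_l^\pm$. We have

$$M(\kappa^++\kappa^-)<220\,Ku\Delta\le\zeta/4. \tag{1}$$

*Step 1: the instances.* A point of label $y$ has *type* $(i,p)$ if its noisy prediction is $y+i$ with probability $p$, and $y$ otherwise. In instance $j\in\{1,\dots,M\}$, the label is uniform and independent of the type. The types have the following unnormalized weights:

- the regular type $(j,u)$ has weight $1$;
- the decoy type $(j,p_l)$ has weight $w_l^-$, for $l\ge1$;
- the decoy type $(i,p_l)$ has weight $w_l^+$, for $l\ge1$ and $i\notin\{0,j\}$.

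The total weight $Z=1+\kappa^-+(M-1)\kappa^+$ does not depend on $j$. By Eq. 1, the decoys have probability less than $\zeta/4$.

To realize this on the line, give each pair of label and type its own point $x$, with spacing $2b\sigma$. On $[x-b\sigma,x+b\sigma)$, let $h(z)=y+i$ if $z>x+\sigma\Phi^{-1}(1-p)$, and $h(z)=y$ otherwise. Elsewhere $h$ is arbitrary. For an input within distance $r$ of $x$, the noise leaves this interval with probability at most $\xi=2\Phi(\rho-b)$. Thus each draw is within $\xi$ in total variation of its ideal law. We take $b$ so large that

$$\xi\le\min\Big\{\frac1{16nm},\ \frac1{2K},\ \frac{(1-\eta)\zeta}4\Big\},\qquad c(\xi)\le\frac\zeta4 .$$

The region with offsets $0$ and $j$ has size $2$. It misses a regular point with probability at most $\xi$, so its certified miscoverage is at most $\zeta/4+c(\xi)\le\zeta/2$.

*Step 2: the records hide $j$.* Define a reference mixture that gives weight $w_0$ to error-free points, and weight $w_l^+$ to $(i,p_l)$ for all $i\neq0$ and $l\ge1$. Since $w_0=1-\kappa^++\kappa^-$, its total weight is also $Z$. The type law of instance $j$ minus the reference law is

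$$\frac1Z\Big(\delta_{(j,u)}-\sum_{l=0}^qw_l\,\delta_{(j,p_l)}\Big),$$

where $\delta$ denotes a point mass. By Lemma 3.1, the two ideal laws of one record are within $1/(16n)$ in total variation. Hence the actual law of $n$ records in instance $j$ is within $1/16+nm\xi\le1/8$ of a reference law that does not depend on $j$.

*Step 3: the score ranks offset $j$ too low.* Let $F_j(A)$ be the fraction of the $K$ cells of offset $j$ that lie in $A$, and put $f=\zeta/(8\eta)$. Among the $KM$ cells of nonzero offset, define the rank of a cell as the number of such cells whose score is at least as large. Let $B$ consist of those with rank at most $fKM/8$.

Then $|B|\le fKM/8$, so $\sum_jF_j(B)\le fM/8$. At most $M/8$ offsets therefore have $F_j(B)>f$. Under the reference law, some fixed $j$ has $\Pr[F_j(B)>f]\le1/8$. By Step 2, on instance $j$ we have $F_j(B)\le f$ with probability at least $3/4$. We assume this event from now on.

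*Step 4: validity requires offset $j$.* Moving a regular point from $x$ to $x+r$ produces the prediction $y+j$ with probability at least $c(u)-\xi=\eta-\xi$. Consequently every region satisfies

$$R^{\rm true}(A)\ge\Big(1-\frac\zeta4\Big)(\eta-\xi)\big(1-F_j(A)\big)\ge\eta-\frac\zeta4-\eta F_j(A). \tag{2}$$

A threshold with $\mathbb E_tR^{\rm true}(A_t)\le\eta-\zeta/2$ must have $\mathbb E_tF_j(A_t)\ge2f$. Since $F_j(B)\le f$, with probability at least $f$ the level set contains a cell of offset $j$ outside $B$. It then contains more than $fKM/8$ cells. The ideal prediction is uniform, so every cell has measure at least $1/K-\xi\ge1/(2K)$. We conclude that

$$\mathbb E_t\,\mu(A_t)\ge f\cdot\frac{fKM}{8}\cdot\frac1{2K}=\Big(\frac\zeta\eta\Big)^2\frac M{1024}.\qquad\square$$

*Remark* 3.3 (Majority voting). If $\eta>1/2$, the same implication holds for the majority-vote sets of FLoR$^{(k)}$, for every odd $k$. Take also $\xi\le\eta-1/2$. An event of probability $p\ge1/2$ occurs in a majority of $k$ trials with probability at least $p$, so Eq. 2 is unchanged. At a regular point of class $o$, a majority of the draws return $o$ with probability at least $2/3$. Each cell $(o,y)$ thus still adds at least $\frac34\cdot\frac23\cdot\frac1K=\frac1{2K}$ to the size.

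*Remark* 3.4 (Seeing the inputs). In high dimension, the bound also holds for learners that see the clean inputs and the noise vectors, with probability $2/3$ on some instance. The score must still be a function of the cell. To see this, replace the line by $N$ well-separated, equally likely sites in $\mathbb R^d$. Give each site an independent label and type from instance $j$, and an independent uniform normal direction for its boundary.

As $N\to\infty$, with probability tending to one the $n$ sampled sites are distinct and the mass bounds used above hold. As $d\to\infty$, the projections of $m$ noise vectors on a hidden direction become independent of those vectors in total variation. Indeed, their Gram matrix divided by $d$ tends to $I$, and $m$ coordinates of a uniform unit vector, scaled by $\sqrt d$, tend to $\mathcal N(0,I_m)$ in total variation (Diaconis & Freedman, 1987). The extra observations can therefore be simulated without knowing $j$, up to a vanishing error. Averaging over the random instance gives the claim.

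## 4. A Loss That Matches the Lower Bound

We first describe the idea. One would like to minimize $R(A)+t\mu(A)$ for all $t$ at once. However, the expectation of any statistic of $m$ miss indicators is a polynomial in the miss probability, and $c$ is not a polynomial. We therefore replace $c$ by a polynomial $\varphi$ that rises wherever $c$ rises, only more slowly. The competitive ratio will be proportional to this slowdown.

**Steep polynomials.** We call $\psi$ an *$m$-draw function of weight $V$* if

$$\psi(v)=\sum_a\omega_a\Pr[\mathrm{Bin}(m_a,v)\ge i_a],\qquad1\le i_a\le m_a\le m, \tag{3}$$

for a finite sum with $\sum_a\omega_a=1$ and $\sum_a|\omega_a|\le V$. Such a function has $\psi(0)=0$ and $\psi(1)=1$. Its weight controls the number of records needed to estimate it. Allowing negative coefficients buys a steeper slope near zero (proof in § B).

**Lemma 4.1.** *Let $\ell\ge1$ and $b\ge0$ be integers with $b+2\ell-1\le m$, and put $T=\ell(\ell+b)$. There is a nondecreasing $m$-draw function $\psi$ of weight $e^{6(\ell-1)}$ with $\psi'\ge T/(4e)$ on $[0,1/T]$. For $\ell=1$ it is $1-(1-v)^T$.*

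**The surrogate certificate.** Fix an integer $1\le L\le(m+1)/2$, and set

$$\Delta_L=L(m+1-L),\qquad V=e^{6(L-1)},\qquad G=11\Big(2+\frac{\eta}{u\Delta_L}\Big).$$

Lemma 4.1 supplies a function $\psi_T$ of weight $V$ for each $T$ in

$$\mathcal T=\{1,\dots,m\}\cup\{\ell(m+1-\ell):2\le\ell\le L\}.$$

Consecutive elements of $\mathcal T$ differ by a factor of at most $2$, and the largest is $\Delta_L$. For $\theta\in(0,1]$, let $T(\theta)$ be the largest element not exceeding $1/\theta$. Then $1/T(\theta)\le2\theta+1/\Delta_L$. Define

$$W=\int_u^1\frac{-c''(\theta)}{T(\theta)}\,d\theta,\qquad\varphi=\frac1W\int_u^1\psi_{T(\theta)}\,\frac{-c''(\theta)}{T(\theta)}\,d\theta.$$

As a convex combination of the $\psi_T$, this is a nondecreasing $m$-draw function of weight $V$.

Concavity gives $uc'(u)\le\eta$. Hence $\int_u^1-\theta c''(\theta)\,d\theta=uc'(u)+1-\eta\le1$, and $W\le2+\eta/(u\Delta_L)$. For $v\in[u,1)$, every $\theta\ge v$ satisfies $v\le1/T(\theta)$, so

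$$\varphi'(v)\ge\frac1{4eW}\int_v^1-c''(\theta)\,d\theta\ge\frac{c'(v)}G.$$

On $[0,u]$ the certificate rises by only $\eta$. Therefore

$$c(v')-c(v)\le\eta+G\big(\varphi(v')-\varphi(v)\big)\qquad\text{for all }0\le v\le v'\le1. \tag{4}$$

**The loss.** Write $\varphi$ in the form of Eq. 3. For a score $s$ with values in $[0,1]$ and a record $(y,o_1,\dots,o_m)$, let $s_{[a]}$ be the $i_a$-th smallest of $s(o_1,y),\dots,s(o_{m_a},y)$. The loss of the record is

$$1-\sum_a\omega_a\,s_{[a]}+\frac12\sum_{y'\in[K]}s(o_1,y')^2. \tag{5}$$

For $m=1$ this is the Brier loss, up to an affine change. For $L=1$, each $s_{[a]}$ is a minimum over several draws and each $\omega_a$ is nonnegative, so the loss is convex. The learner minimizes the average loss over $[0,1]^{DK}$. At test time, the learned score requires one forward pass and a table lookup.

**Proposition 4.2** (Upper bound). *Let $\delta\in(0,1)$ and*

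$$n\ge2e^{12(L-1)}K^2\big(DK+\ln(4/\delta)\big).$$

*On every instance, with probability at least $1-\delta$, every minimizer $s$ of the average loss is $(\Gamma,\eta+\zeta)$-competitive for all $\zeta\in(0,1)$, with*

$$\Gamma=\min\Big\{2K,\ \frac{187}\zeta\Big(2+\frac{\eta}{u\,L(m+1-L)}\Big)\Big\}.$$

*Proof.* *Step 1: the loss in terms of level sets.* Let $\hat R(A)$ be the average over the records of

$$\sum_a\omega_a\,\mathbb I\big[\text{at least }i_a\text{ of }(o_1,y),\dots,(o_{m_a},y)\text{ lie outside }A\big].$$

Let $\hat\mu(A)$ be the average of $|\{y':(o_1,y')\in A\}|$. These are unbiased estimates of $R_\varphi(A)=\mathbb E\,\varphi(v_A)$ and $\mu(A)$. Moreover, $\hat R(\emptyset)=1$ and $\hat\mu$ is a measure. Integrating indicators over $t$ shows that the average loss equals

$$\mathcal L(s)=\int_0^1\hat R(\{s\ge t\})\,dt+\frac12\int s^2\,d\hat\mu .$$

The summands of $\hat R$ and $\hat\mu$ lie in intervals of length $V$ and $K$. By Hoeffding's inequality and a union bound over the $2^{DK}$ regions, with probability at least $1-4\cdot2^{DK}e^{-n/(2V^2K^2)}\ge1-\delta$,

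$$|\hat R(A)-R_\varphi(A)|\le\frac1K,\qquad|\hat\mu(A)-\mu(A)|\le\frac12\qquad\text{for all }A. \tag{6}$$

Assume this event. Fix $\alpha\le1/2$ and a region $A^\star$ with $R(A^\star)\le\alpha$, and put $S=\mu(A^\star)\ge1/2$. The full region is a level set of size $K\le2KS$ and miscoverage zero. It remains to prove the ratio $17G/\zeta$ when this is less than $2K$. In that case $1/K\le\zeta/(8G)$. We set $\tau=\zeta/(8GS)<1/2$ and compare $s$ with two other scores.

*Step 2: coverage.* Consider $\max\{s,2\tau\mathbb I_{A^\star}\}$. Its level sets are $A_t\cup A^\star$ for $0<t\le2\tau$, and $A_t$ for larger $t$. Its quadratic term exceeds that of $s$ by at most $2\tau^2\hat\mu(A^\star)\le4\tau^2S$.

Let $d_t=R_\varphi(A_t)-R_\varphi(A_t\cup A^\star)$, which is nonnegative because $\varphi$ is nondecreasing. The optimality of $s$ and Eq. 6 give

$$\int_0^{2\tau}d_t\,dt\le4\tau^2S+\frac{4\tau}K.$$

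Hence some $t\in[\tau,2\tau]$ has $d_t\le4\tau S+4/K\le\zeta/G$. Applying Eq. 4 at each point and taking expectations,

$$R(A_t)\le R(A_t\cup A^\star)+\eta+Gd_t\le\alpha+\eta+\zeta.$$

*Step 3: size.* Consider $(s-\tau)_+$, whose level set at height $t'>0$ is $A_{t'+\tau}$. The first term of $\mathcal L$ changes by

$$\tau-\int_0^\tau\hat R(A_{t'})\,dt'\le\tau(1+1/K).$$

The quadratic term falls by at least $\tau^2\hat\mu(A_\tau)/2$. Optimality therefore gives $\hat\mu(A_\tau)\le2(1+1/K)/\tau$. For the threshold from Step 2,

$$\mu(A_t)\le\mu(A_\tau)\le16\Big(1+\frac1K\Big)\frac{GS}\zeta+S\le\frac{17GS}\zeta,$$

where we used $G\ge22$ and $1/K\le\zeta/(8G)\le1/176$. $\square$

*Remark* 4.3 (A ceiling for arbitrary models). Steps 2 and 3 do not use that $\mathcal O$ is finite. They apply to any minimizer of the population loss over measurable scores, including when $h$ is the identity. For $m=1$ that minimizer is the posterior $\Pr[Y=y\mid X+\sigma\epsilon]$. At slack $\eta+\zeta$, and with the same noise and certificate, no model can therefore improve on FLoR$^{(1)}$ with the exact posterior by more than a factor $187(2+\eta/u)/\zeta$.

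## 5. The Optimal Trade-off

For given $K,m,n$ and $\rho$, let $\Gamma^\star(\eta')$ be the infimum of all $\Gamma$ for which some learner returns a $(\Gamma,\eta')$-competitive score with probability at least $1/2$ on every $K$-class hard-label instance.

**Corollary 5.1.** *Let $0<\zeta<\eta<1$, $u=c^{-1}(\eta)$, $n\ge(2K)^5$, and*

$$H=\min\Big\{K,\ 1+\frac1{u\,m\min\{m,\ln n\}}\Big\}.$$

*For an absolute constant $C$,*

$$\Gamma^\star(\eta+\zeta)\le\frac C\zeta\,H,\qquad\Gamma^\star(\eta-\zeta)\ge\frac{\zeta^3}C\,H.$$

*The lower bound holds for every $n\ge3$.*

*Proof.* For the upper bound, take $D=K$, $\delta=1/2$ and

$$L=\min\{\lfloor(m+1)/2\rfloor,\ 1+\lfloor(\ln n)/60\rfloor\}.$$

Then $e^{12(L-1)}\le n^{1/5}$ and $2K^2(K^2+\ln8)\le(2K)^4\le n^{4/5}$. Thus Proposition 4.2 applies, with $L(m+1-L)\ge\Delta/120$.

For the lower bound, let $K'=\min\{K,\lfloor\zeta/(880u\Delta)\rfloor\}$. If $K'\ge2$, apply Proposition 3.2 using only $K'$ of the labels, since unused labels can only add to the size. Taking $\alpha=\zeta/2$ gives $\Gamma^\star(\eta-\zeta)\ge\zeta^2K'/4096$, and here $K'\ge\zeta H/3520$. If $K'<2$, then $H\le1761/\zeta$. A single point with a constant, correct classifier shows that $\Gamma^\star(\eta-\zeta)\ge1$, which suffices. $\square$

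In the following, the slack is fixed, $\rho$ grows, and $K$ is large enough that the cap at $K$ is inactive. We have $\ln(1/u)=\rho^2/2+O(\rho)$.

**One draw per point.** For $m=1$ we have $\Delta=1$ for every $n$. The worst-case ratio is $e^{\rho^2/2+O(\rho)}$, and the Brier loss already attains it. No other single-draw learner has a better exponent.

**Labels versus draws.** Up to the change of slack in Corollary 5.1, a constant ratio is achievable exactly when

$$m\gtrsim\max\Big\{\frac1{\sqrt u},\ \frac1{u\ln n}\Big\}.$$

While the second term dominates, compensating for a constant-factor cut in $m$ means raising $n$ to a constant power. Even with unlimited labels, the required sample rate is $e^{\rho^2/4+O(\rho)}$.

**The convex loss.** The choice $L=1$ has resolution $m$. It is therefore within a factor $O(\min\{m,\ln n\})$ of the lower bound, using only minima over noise draws.

## 6. Conclusion

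Repeated noise draws carry information about the score as well as the threshold. For frozen hard-label classifiers, we showed that the worst-case value of this information is governed by $m\min\{m,\ln n\}$. Using it can shrink front-loaded prediction sets by a factor exponential in $(r/\sigma)^2$ when there are enough classes, with no additional forward pass at test time. A loss built from order statistics achieves the best possible dependence on the sample rate, up to constants and the stated slack. Related work and limitations are discussed in § A.

## A. Related Works and Limitations

The objective $R(A)$ comes from FLoR$^{(1)}$. Zargarbashi et al. (2026b) use the same sample-heavy calibration for proxy certificates, again tuning one parameter of a fixed function. Yan et al. (2024) improve robust scores through a monotone transformation and through training with Monte Carlo averages.

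When the distribution is known, optimal sets are characterized by Sadinle et al. (2019) for clean coverage and by Yang & Jin (2026) for coverage under several distributions. Huber & Strassen (1973) treat testing against submodular capacities, a structure shared by averages of concave functions of probabilities. Bungert et al. (2023) prove that binary classifiers minimizing such averages exist. Our question is what can be learned when each point is seen through only $m$ draws.

Several ingredients of our loss are known. Training on the worst of several augmentations is MaxUp (Gong et al., 2021), and Robey et al. (2022) use a tail average. Combining a level-set integral with a quadratic term is standard in submodular optimization (Bach, 2013). Lemma 4.1 uses the classical Christoffel–Darboux kernel (Szegő, 1975).

A transition at $m\approx\ln n$ also appears when estimating a population of coin biases (Tian et al., 2017; Vinayak et al., 2019). Hiding small probabilities by moment matching is central to support size estimation (Wu & Yang, 2019). Our contributions are the construction that hides one dangerous offset among many, and the matching conversion of polynomial slope into set size.

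**Limitations.** (i) **Worst-case bounds.** We report no experiments. The constants are large, and the dependence on $\zeta$ is not tight. (ii) **Access model.** The lower bound concerns scores of a frozen model's output, learned from independent noise at a fixed sample rate. It does not cover adaptive queries, gradient access, or retraining the model. (iii) **Calibration.** The upper bound measures size in the limit of unlimited calibration, and compares it with the best certified region. (iv) **Computation.** For $L>1$ the loss need not be convex, and we give no efficient minimization algorithm.

## B. Supplementary to Theory

*Proof of Lemma 3.1.* Let $a=u/g\in(0,1]$. We take the Lagrange weights for interpolation at $u$ from the nodes $p_0,\dots,p_q$:

$$w_l=\prod_{0\le k\le q,\ k\ne l}\frac{a-k^2}{l^2-k^2}.$$

They sum to one, and $w_0=\prod_{k=1}^q(1-a/k^2)\ge0$. For $l\ge1$, the numerator has absolute value at most $a(q!)^2/l^2$. The denominator has absolute value $(q-l)!\,(q+l)!/2\ge(q!)^2/2$. Thus $|w_l|\le2a/l^2$, and summing gives the bound on the weights.

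The function $P(p)=\Pr_p[E]$ is a polynomial of degree at most $m$, so interpolation is exact if $q=m$. Suppose $q<m$. The Bernstein coefficients of $P$ lie in $[0,1]$, so their differences of order $q+1$ are at most $2^{q+1}$ in absolute value. This gives

$$\frac{|P^{(q+1)}|}{(q+1)!}\le\binom m{q+1}2^{q+1}\quad\text{on }[0,1].$$

Also $|u-p_l|\le p_q=q/(11m)$ for every $l$. The Lagrange remainder is therefore at most

$$\Big(\frac{2em}{q+1}\cdot\frac q{11m}\Big)^{q+1}\le2^{-q-1}.\qquad\square$$

*Proof of Lemma 4.1.* We use the shifted Jacobi polynomials

$$P_k(v)=P_k^{(0,b)}(1-2v)=\sum_{i=0}^k(-1)^i\binom ki\binom{k+b+i}iv^i .$$

They satisfy (Szegő, 1975, Chapter IV)

$$\int_0^1P_k(v)P_{k'}(v)(1-v)^b\,dv=\frac{\mathbb I[k=k']}{2k+b+1}.$$

For $0\le k<\ell$, put $\lambda_k=(2k+b+1)/T$. These numbers sum to one. Define

$$Q=\sum_{k<\ell}\lambda_kP_k,\qquad\psi(v)=T\int_0^v(1-z)^bQ(z)^2\,dz.$$

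The function $\psi$ is nondecreasing, and orthogonality gives $\psi(1)=1$. For $\ell=1$ it equals $1-(1-v)^{b+1}$.

*Slope.* Let $v\le1/T$ and $k<\ell$. Successive terms of $P_k(v)$ have absolute ratio

$$\frac{(k-i)(k+b+1+i)\,v}{(i+1)^2}\le k(k+b+1)v\le1.$$

The terms alternate in sign, so $P_k(v)\ge1-k(k+b+1)v$. With $T_k=k(k+b)$, we have $\lambda_k=(T_{k+1}-T_k)/T$ and $k(k+b+1)\le(T_k+T_{k+1})/2$. Telescoping gives $\sum_k\lambda_kk(k+b+1)\le T/2$, so $Q(v)\ge1/2$. Since $T\ge b+1$, we also have $(1-v)^b\ge1/e$. Hence $\psi'(v)\ge T/(4e)$.

*Weight.* Put $p=\ell-1$. Expanding $Q^2$ writes $\psi'$ as a combination of terms $v^I(1-v)^b$ with $I=i+i'\le2p$. Each integrates to

$$\int_0^vz^I(1-z)^b\,dz=\frac{I!\,b!}{(I+b+1)!}\,\Pr[\mathrm{Bin}(I+b+1,v)\ge I+1].$$

Since $I+b+1\le m$, this has the form of Eq. 3, and the coefficients sum to $\psi(1)=1$. To bound their absolute values, use

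$$\binom{k+b+i}i\le\frac{(b+2p)^i}{i!},\qquad\frac T{b+1}\le\ell^2,\qquad\prod_{z=1}^I\frac{b+2p}{b+z}\le\frac{(2p)^I}{I!}\le e^{2p}.$$

The term indexed by $(k,k',i,i')$ thus has a coefficient of absolute value at most

$$\lambda_k\lambda_{k'}\binom ki\binom{k'}{i'}\binom Ii\,\ell^2e^{2p}.$$

Using $\binom Ii\le2^{i+i'}$ and summing over all four indices, the weight is at most

$$9^p\ell^2e^{2p}\le(36e^2)^p\le e^{6p}.\qquad\square$$
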